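# The Price of Universal Balance: One Expert Ranking for Every Client and Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In a resource-adaptive sparse Mixture-of-Experts (SMoE) model, a shared router ranks the experts for each token, and a client with budget $K$ runs the first $K$. Ideally, every prefix of this ranking is balanced and is as relevant as the best balanced selection designed for that budget alone. We determine the price of this goal. Keeping a $1-\varepsilon$ fraction of the optimal affinity at all budgets requires a worst-case expert overload of $(1+o(1))\ln(1/\varepsilon)$, and this overload always suffices. The bound is independent of the numbers of experts, budgets and clients. It holds for arbitrary client distributions, with a router that sees neither the client nor the budget. Per-expert corrections cannot achieve it: a shared bias has worst-case overload exactly $1+\frac12+\dots+\frac1{K_{\max}}$, and arbitrary increasing recalibrations still incur $(\ln K_{\max})^{1-o(1)}$. For clients with a common distribution, exact balance at every budget can always keep half of the optimal affinity, but not always more than $8/9$.

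## 1 Introduction

SMoE layers let devices of different strength share one model, because each device can choose how many of the $M$ experts to run (Tran et al., 2025; Y. Wang et al., 2025). Tran et al. (2026) relate a client's gradient bias to its activation probabilities. In their analysis, the ideal is that a client with budget $K$ activates each expert with probability $K/M$. Their method, UB-SMoE, encourages balance by adding a bias to the router logits, and they tune the resulting trade-off with relevance by ablation.

This leaves a basic question: **how balanced can one router be at all budgets while still choosing relevant experts?** For one budget and one distribution, this is an assignment problem whose dual solution is a bias (Lewis et al., 2021; Han and Zhong, 2025). Several budgets create two obstacles.

1. **One correction must serve every budget.** Balancing the Top-1 loads can unbalance the Top-8 loads.
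2. **Optimal expert sets are not nested.** A ranking must keep at large budgets every expert it chose at small budgets, although the optimal assignment may give that capacity to other tokens.

| Router | Worst-case overload | Affinity kept at every budget | Client data |
|---|---|---|---|
| Shared bias (Thm. 3.1) | exactly $\sum_{K\le K_{\max}}1/K$ | unconstrained | common |
| Increasing recalibration (Thm. 3.2) | $(\ln K_{\max})^{1-o(1)}$ | unconstrained | common |
| **Best ranking (Thm. 4.1)** | $(1+o(1))\ln(1/\varepsilon)$ | $1-\varepsilon$ | **arbitrary** |
| Exactly balanced ranking (Thm. 4.2) | $1$ | between $1/2$ and $8/9$ | common |

*Table 1: Overload is the largest ratio of an activation probability to $K/M$.*

The contributions are as follows.

- We determine the asymptotic trade-off between balance and affinity, including its leading constant. To our knowledge, no bound independent of $K_{\max}$ was known.
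- We show that biases, temperatures and all other strictly increasing per-expert corrections have unbounded worst-case overload.
- We show that an optimal ranking is computable in polynomial time. For a common distribution, it is supported by one bias per expert *and rank*.

## 2 Preliminaries

**Definition 1 (Routing Instance).** There are $M$ experts, a finite token set $\mathcal X$, and a largest budget $K_{\max}\le M$. Client $c\in[C]$ has a token distribution $\mu_c$ and a weight $p_c>0$, with $\sum_c p_c=1$. We put $\mu=\sum_c p_c\mu_c$ and discard tokens of mass zero. Token $x$ has affinity $a(x,i)\ge0$ for expert $i$, for example its softmax router probability.

**Definition 2 (Value and Load).** A *selection* is a random set $S$ of experts whose law depends only on the token. Its value and loads are

$$
V(S)=\mathbb E_{x\sim\mu}\sum_{i\in S}a(x,i),\qquad \ell_{c,i}(S)=M\Pr_{x\sim\mu_c}(i\in S).
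$$

A selection of $K$ experts is *balanced* if every load equals $K$. Let $\mathrm{OPT}_K$ be the largest value of such a selection.

**Definition 3 (Ranking Router).** A *ranking* is a random permutation $\pi$ of $[M]$ whose law depends only on the token. Its prefixes are $S_K=\{\pi_1,\dots,\pi_K\}$. Its *overload* is

$$
\rho(\pi)=\max_{K\le K_{\max}}\ \max_{c,i}\ \ell_{c,i}(S_K)/K\ \ge 1.
$$

It is *$\varepsilon$-faithful* if $V(S_K)\ge(1-\varepsilon)\mathrm{OPT}_K$ for every $K\le K_{\max}$.

Clients with a common distribution are equivalent to the case $C=1$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## 3 Per-Expert Corrections under Heterogeneous Budgets

Throughout this section $C=1$, so the difficulty comes from the budgets alone. Let $z_i(x)$ be the router logits.

### 3.1 Correction 1: A Shared Bias

Loss-free balancing (L. Wang et al., 2024) sorts the scores $z_i(x)+\phi_i$. The UB-SMoE router has this form when every expert is a candidate for modulation. For budgets $\kappa_1<\dots<\kappa_n$, put $\kappa_0=0$ and

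$$
H=\sum_{j=1}^n\Big(1-\frac{\kappa_{j-1}}{\kappa_j}\Big).
$$

**Theorem 3.1 (Exact Overload of a Shared Bias).** *For all logits, some bias with randomized tie-breaking has overload at most $H$ on these budgets. For some $M$ and some logits, every bias with any tie-breaking has overload at least $H$ on these budgets.*

For budgets $1,\dots,K_{\max}$, $H$ is the harmonic number. For the budgets $\{1,2,4,8\}$ used by UB-SMoE, $H=2.5$.

### 3.2 Correction 2: Arbitrary Recalibration

One might hope to repair this by sorting $\psi_i(z_i(x))$, with a separate function $\psi_i$ for each expert.

**Theorem 3.2 (Recalibration Barrier).** *For all large $K_{\max}$, there are logits for which every choice of strictly increasing $\psi_1,\dots,\psi_M$, with any tie-breaking, has overload $\Omega\big(\ln K_{\max}/(\ln\ln K_{\max})^2\big)$.*

Both lower bounds hold however much affinity the router gives up.

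## 4 Capacity Analysis

### 4.1 Near-Optimal Affinity

General rankings remove the dependence on $K_{\max}$.

**Theorem 4.1 (The Price of Universal Balance).** *Let $0<\varepsilon<1$ and $\lambda=\ln(4/\varepsilon)$.*

*(a) Every instance has an $\varepsilon$-faithful ranking with*

$$
\rho(\pi)\le\lambda+O\big(\sqrt{\lambda\ln\lambda}\big).
$$

*(b) There is an instance with $C=1$, softmax affinities and $K_{\max}=O(\lambda^3)$ in which every $\varepsilon$-faithful ranking has*

$$
\rho(\pi)\ge\lambda-O(\ln\lambda).
$$

*(c) For a given $K_{\max}$, the least overload of an $\varepsilon$-faithful ranking is $\Theta(\min\{K_{\max},\lambda\})$ in the worst case.*

**Corollary 1 (Affinity Floor).** *If overload $\rho$ is allowed, the worst-case fraction of affinity lost by using one ranking for all budgets is $e^{-(1+o(1))\rho}$ as $\rho\to\infty$.*

The corollary follows by inverting (a) and (b). The floor it describes applies to every ranking router, whatever its architecture or training method.

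### 4.2 Exact Balance

**Theorem 4.2 (Exact Balance at Every Budget).** *Every instance with $C=1$ has a ranking with overload $1$ and*

$$
V(S_K)\ge\max\big\{\tfrac12,\ 1-e^{2K/M-1}\big\}\,\mathrm{OPT}_K\qquad\text{for all }K\le M.
$$

*No guarantee above $8/9$ is possible, even for $K_{\max}=3$.*

All four theorems are proved in Appendix B.

## 5 Methodology

### 5.1 Bases, Extensions and Guards

The proof of Theorem 4.1(a) builds several lists of experts for each token. Each list offers its entries over successive positions, and the ranking always takes the best unused offer. The budgets are divided into short geometric blocks, and three kinds of list are used.

- A **base** is an optimal selection for the first budget of a block, computed with five times the usual capacity. Its dual prices measure the value that this extra capacity gains.
- An **extension** spends that gain to serve the rest of the block. Its load is logarithmic in a ratio of prices. These logarithms telescope across blocks and give the leading term $\lambda$.
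- A **guard** keeps the early positions useful for much larger budgets. Only $O(\sqrt\lambda)$ guards are needed at each scale.

### 5.2 Computing the Ranking

By Birkhoff's theorem, we can describe a ranking by one doubly stochastic matrix per token. Values and loads are linear in these matrices, and each $\mathrm{OPT}_K$ is itself a linear program. Minimizing overload among $\varepsilon$-faithful rankings is therefore a linear program of polynomial size. Theorem 4.1(a) bounds its optimum.

For $C=1$, complementary slackness gives weights $\Omega_1\ge\Omega_2\ge\dots\ge0$ and biases $\phi_{i,s}$ such that every permutation used for token $x$ maximizes

$$
\sum_{s\le K_{\max}}\big(\Omega_s\,a(x,\pi_s)+\phi_{\pi_s,s}\big).
$$

Here $\Omega_s$ and $-\phi_{i,s}/M$ are the sums over $K\ge s$ of the multipliers of the value and load constraints.

## 6 Related Work

The closest work is Tran et al. (2026), which supplies the setting and the goal of balance under heterogeneous budgets. Y. Wang et al. (2025) train nested expert rankings and compare them empirically with models specialized to one budget. Balanced routing as affinity maximization appears in Lewis et al. (2021). Han and Zhong (2025) and Neitemeier et al. (2026) develop its dual interpretation. These three works treat a single budget. Optimizing exposure over doubly stochastic matrices follows Singh and Joachims (2018).

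**Distinction from incremental and online optimization.** Robust matchings (Hassin and Rubinstein, 2002) and incremental submodular maximization (Bienkowski et al., 2026) seek constant-factor solutions under one growing cardinality bound. Here every token has its own exact cardinality bound, the expert capacities grow with it, and the target ratio tends to one. Exponentially small loss under extra capacity occurs in online $b$-matching (Kalyanasundaram and Pruhs, 2000), where the difficulty is unknown arrivals. Our instance is known in advance, and the difficulty is nesting.

**Borrowed ideas.** The logarithmic price calculation in Lemma 2 and the geometric weights in the lower bound parallel one-way trading (El-Yaniv et al., 2001) and online packing (Buchbinder and Naor, 2009). Theorem 4.2 combines the greedy recurrence of Nemhauser et al. (1978) with an argument modeled on extending Latin rectangles (Hall, 1945).

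## 7 Conclusion

One ranking can serve all clients and budgets almost as well as a separate optimal router for each budget. The necessary and sufficient overload is asymptotically $\ln(1/\varepsilon)$. Reaching it requires more than an increasing correction of each expert's score.

## References

- M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.
- N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.
- R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.
- M. Hall. An existence theorem for Latin squares. *Bull. Amer. Math. Soc.*, 1945.
- X. Y. Han, Y. Zhong. A theoretical framework for auxiliary-loss-free load balancing of sparse mixture-of-experts in large-scale AI models. arXiv:2512.03915, 2025.
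- R. Hassin, S. Rubinstein. Robust matchings. *SIAM J. Discrete Math.*, 2002.
- B. Kalyanasundaram, K. Pruhs. An optimal deterministic algorithm for online b-matching. *Theoret. Comput. Sci.*, 2000.
- M. Lewis, S. Bhosale, T. Dettmers, N. Goyal, L. Zettlemoyer. BASE layers: Simplifying training of large, sparse models. *ICML*, 2021.
- P. Neitemeier, J. Li, A. Serra, P. Scholl, S. Maskey. Exact quantile balancing and load-error injection for mixture-of-experts. arXiv:2609.28053, 2026.
- G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- A. Singh, T. Joachims. Fairness of exposure in rankings. *KDD*, 2018.
- V.-T. Tran, H. K. Le, V. Q. Pham. Revisiting sparse mixture of experts for resource-adaptive federated fine-tuning foundation models. *ICLR Workshop*, 2025.
- V.-T. Tran, H.-H. Nguyen-Le, M. Ruffini, M. Dzaferagic. UB-SMoE: Universally balanced sparse mixture-of-experts for resource-adaptive federated fine-tuning of foundation models. *ICML*, 2026.
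- L. Wang, H. Gao, C. Zhao, X. Sun, D. Dai. Auxiliary-loss-free load balancing strategy for mixture-of-experts. arXiv:2408.15664, 2024.
- Y. Wang et al. Training Matryoshka mixture-of-experts for elastic inference-time expert utilization. arXiv:2509.26520, 2025.

## Appendix Overview

- **Appendix A:** Definitions and Notation
- **Appendix B:** Proofs
- **Appendix C:** Discussion and Limitations

## A Definitions and Notation

Assume that $a$ is not identically zero, since otherwise a uniform ranking proves Theorem 4.1(a). Expectations are over $x\sim\mu$ and all internal randomness. The inequality $\ell(S)\le b$ is meant coordinatewise. Loads are monotone under inclusion and subadditive under unions.

Let $\#_y(S)$ be the number of members of $S$ with affinity greater than $y$. Then

$$
V(S)=\mathbb E\int_0^\infty\#_y(S)\,dy. \tag{1}
$$

**Null experts.** Auxiliary lists may use an unlimited supply of null experts, which have zero affinity, price and load. For every integer $K\ge1$, let $F(K,b)$ be the largest value of a selection of $K$ real or null experts with load at most $b$. Put $F_K=F(K,K)$, so that $F_K\ge\mathrm{OPT}_K$ for $K\le M$. Then

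$$
F_K\text{ is nondecreasing},\qquad F_K/K\text{ is nonincreasing},\qquad F(K,5K)\le5F_K. \tag{2}
$$

These follow, respectively, by adding nulls, taking a uniform subset, and keeping a selection with probability $1/5$.

**Prices.** For $q\in\mathbb R_{\ge0}^{C\times M}$, let $|q|$ be the sum of its entries. The price of expert $i$ for token $x$ is

$$
q(x,i)=M\sum_c q_{c,i}\,\mu_c(x)/\mu(x).
$$

The expected total price of a selection $S$ is then $\langle q,\ell(S)\rangle$. Call $a(x,i)-q(x,i)$ the *net affinity*, and let $\sigma_s(q)\ge0$ be its $s$-th largest value over real and null experts. This depends on $x$ and is nonincreasing in $q$. Comparison with a selection attaining $F_K$ gives

$$
U_K(q):=\mathbb E\sum_{s\le K}\sigma_s(q)\ \ge\ F_K-K|q|. \tag{3}
$$

**Blocks.** Set $\delta=\frac12\sqrt{(\ln\lambda)/\lambda}\le\frac12$ and

$$
K_0=1,\qquad N_t=\lfloor(1+\delta)K_t\rfloor,\qquad K_{t+1}=N_t+1.
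$$

Block $t\ge0$ consists of the budgets $K_t,\dots,N_t$. We have $(1+\delta)K_t<K_{t+1}\le2K_t$.

**Bases.** Take optimal primal and dual solutions $B_t$ and $q^t$ of the linear program $F(K_t,5K_t)$. By complementary slackness, $B_t$ can be ordered so that its $s$-th entry has net affinity $\sigma_s(q^t)$, and its expected price is $5K_t|q^t|$. Define

$$
P_t=|q^t|,\qquad v_t=F_{K_t}/K_t,\qquad \eta_t=\varepsilon v_t/3,\qquad A_t=P_t+\eta_t>0.
$$

By (2), $v_t$ and $\eta_t$ are nonincreasing, and

$$
\ell(B_t)\le5K_t,\qquad V(B_t)=U_{K_t}(q^t)+5K_tP_t\le5K_tv_t,\qquad P_t\le v_t. \tag{4}
$$

## B Proofs

### B.1 Key Lemmas

**Lemma 1 (Merging).** *Fix a token and sets $\emptyset=O_0\subseteq O_1\subseteq\dots\subseteq O_M\subseteq[M]$ with $|O_s|\ge s$. Let $\pi_s$ be an unused member of $O_s$ of largest affinity. Then $S_K\subseteq O_K$ and, for all $y\ge0$,*

$$
\#_y(S_K)\ge\min_{0\le s\le K}\big(\#_y(O_s)+K-s\big).
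$$

*Proof.* Let $s$ be the last position up to $K$ whose chosen expert has affinity at most $y$, or $0$ if there is none. Every member of $O_s$ with affinity above $y$ was chosen before position $s$. The $K-s$ later choices also have affinity above $y$. ∎

**Lemma 2 (Extension).** *Let $t'>t$. The base $B_t$ can be extended to a random list $e_1,\dots,e_{N_t}$ of distinct real or null experts such that*

$$
W_K:=V(\{e_1,\dots,e_K\})\ge F_K+3K_tP_t-2K_tA_t\qquad(K_t\le K\le N_t), \tag{5}
$$

*and the appended entries have load at most*

$$
D_t(t')=N_t\big(1+\ln\max\{1,P_{t'}/A_t\}\big)+5K_{t'}.
$$

*Proof.* Let $\ell$ be the load vector of the appended entries, and let $w_K$ be the right side of (5). The attainable vectors $((W_K)_K,\ell)$ form a compact convex set. By separation, it suffices to find, for all $\omega_K\ge0$ and $\nu\in\mathbb R_{\ge0}^{C\times M}$, an extension with

$$
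\sum_K\omega_K(W_K-w_K)+D_t(t')|\nu|-\langle\nu,\ell\rangle\ge0. \tag{6}
$$

If $\omega=0$, append nulls. Otherwise scale $(\omega,\nu)$ so that $\sum_K\omega_K=1$. Put

$$
\Omega_s=\sum_{K\ge s}\omega_K,\qquad \gamma=1/\max\{1,P_{t'}/A_t\}.
$$

Draw $B_{t'}$ independently given the token, and fill the positions $s>K_t$ in order.

- If $\Omega_s\ge\gamma$, take the unused expert of largest net affinity at price $\nu/\Omega_s$. That net affinity is at least $\sigma_s(\nu/\Omega_s)$.
- If $\Omega_s<\gamma$, take an unused expert among the first $s$ entries of $B_{t'}$. Its affinity is at least $\sigma_s(q^{t'})$.

Let $\ell'$ be the load of the entries of the first kind. The others lie in $B_{t'}$, so $\ell\le\ell'+5K_{t'}$. The vector

$$
q_K=q^t+\frac{\nu}{\max\{\Omega_K,\gamma\}}+\mathbf 1[\Omega_K<\gamma]\,q^{t'}
$$

dominates the price used at every position $s\le K$. An entry at position $s$ has weight $\Omega_s$ in $\sum_K\omega_KW_K$, which cancels the denominator in its price. Hence, by (4) and then (3),

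$$
\begin{aligned}
\sum_K\omega_KW_K&\ge5K_tP_t+\langle\nu,\ell'\rangle+\sum_K\omega_KU_K(q_K)\\
&\ge5K_tP_t+\langle\nu,\ell\rangle-5K_{t'}|\nu|+\sum_K\omega_KF_K-N_t\sum_K\omega_K|q_K|.
\end{aligned}
$$

Since $\omega_K=\Omega_K-\Omega_{K+1}$,

$$
\sum_K\frac{\omega_K}{\max\{\Omega_K,\gamma\}}\le\int_0^1\frac{du}{\max\{u,\gamma\}}=1+\ln\frac1\gamma,\qquad \sum_{K:\,\Omega_K<\gamma}\omega_K\le\gamma.
$$

As $\gamma P_{t'}\le A_t$, this gives $\sum_K\omega_K|q_K|\le P_t+A_t+|\nu|(1+\ln(1/\gamma))$. Substituting, and using $N_t(P_t+A_t)\le2K_t(P_t+A_t)$, proves (6). ∎

We now define the guards. Block $t$ has *level* $j\ge0$ if $2^{j+2}\le K_t<2^{j+3}$. Every level contains a block, because $K_{t+1}\le2K_t$. Let $t(j)$ minimize $A_t$ within level $j$, and put

$$
\alpha_j=A_{t(j)},\qquad\theta_j=\sigma_{2^j}(q^{t(j)}).
$$

The guard $G_j$ consists of the first $2^j$ entries of $B_{t(j)}$, in uniformly random order. Each entry has affinity at least $\theta_j$. By (4), $\ell(G_j)\le40\cdot2^j$. For $h\le j$, its first $2^h$ entries therefore have load at most $40\cdot2^h$.

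Let $m_t$ be the $\lceil K_t/2\rceil$-th largest affinity in $B_t$.

**Lemma 3 (Few Guards Suffice).** *For every $h\ge0$ there is a set $J_h\subseteq\{h,h+1,\dots\}$ of size $O(\sqrt\lambda)$ with the following property. For every block $t$ of level $j\ge h$, there is a threshold $\theta$, equal either to $0$ or to $\theta_{j'}$ for a fixed $j'\in J_h$, such that*

$$
\mathbb E(m_t-\theta)_+\le20\cdot2^{(j-h)/2}A_t.
$$

*Proof.* Let $j'\le j$. At price $q^{t(j')}$, fewer than $2^{j'}\le K_t/4$ experts have net affinity above $\theta_{j'}$. At least $K_t/2$ entries of $B_t$ have affinity at least $m_t$. So at least $K_t/4$ entries have price at least $(m_t-\theta_{j'})_+$. The expected total price of $B_t$ is at most $5K_tP_{t(j')}$. Therefore

$$
\mathbb E(m_t-\theta_{j'})_+\le20\alpha_{j'}. \tag{7}
$$

Also, (4) gives $\mathbb Em_t\le2V(B_t)/K_t\le10v_t\le30A_t/\varepsilon$. Put $w=\lceil2\log_2(3/\varepsilon)\rceil$. If $j>h+w$, this shows that $\theta=0$ works.

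Start with $J_h=\{h\}$ and scan $j=h+1,\dots,h+w$. Add $j$ if the most recently added level $j'$ satisfies $\alpha_{j'}>2^{(j-h)/2}\alpha_j$. Every $j\in[h,h+w]$ then has some $j'\in J_h$ with $j'\le j$ and $\alpha_{j'}\le2^{(j-h)/2}\alpha_j$. Since $\alpha_j\le A_t$, inequality (7) gives the required property.

To bound $|J_h|$, let $v=F_{2^{h+2}}/2^{h+2}$. By (2), blocks in levels $h,\dots,h+w$ satisfy $2^{-w-1}v\le v_t\le v$. On these levels,

$$
\varepsilon2^{-w-1}v/3\le\alpha_j\le2v.
$$

The $k$-th addition to $J_h$ divides $\alpha$ by more than $2^{k/2}$. After $n$ additions we have $2^{n(n+1)/4}\le12\cdot2^w/\varepsilon$, so $n=O(\sqrt\lambda)$. ∎

### B.2 Proof of Theorem 4.1: Upper Bounds

**Construction.** For each block $t$, apply Lemma 2 with a $t'>t$ minimizing $D_t(t')$. A minimizer exists because $K_{t'}\to\infty$. Shuffle the first $K_t$ entries uniformly and call the resulting list $E_t$. Shuffling preserves (5).

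Let $O_s$ contain the real experts in the following sets:

1. the first $s$ entries of one uniformly random permutation of $[M]$;
2. the first $\min\{s,N_t\}$ entries of $E_t$, for every $t$ with $K_t\le2^{12}s$;
3. the first $2^h$ entries of $G_j$, for every $h\ge0$ with $2^h<2s$ and every $j\in J_h$.

These sets increase with $s$, and $|O_s|\ge s$. Let $\pi$ be the ranking from Lemma 1.

**Value.** Fix $K\le M$ in block $t$, and let $n(y)$ count the first $K$ entries of $E_t$ with affinity above $y$. By Lemma 1 and (1),

$$
V(S_K)\ge W_K-\mathbb E\int_0^\infty\max_{0\le s\le K}d_s(y)\,dy,\qquad d_s(y)=\big(n(y)-\#_y(O_s)-K+s\big)_+.
$$

Always $d_s(y)\le s$. If $K_t\le2^{12}s$, the first $s$ entries of $E_t$ have been offered, so $d_s(y)=0$.

It remains to consider $1\le s<K_t/2^{12}$. Let $j$ be the level of $t$ and put $h=\lceil\log_2s\rceil$. Then $s\le2^h<2s$ and $h\le j-9$. Let $\theta^{(h)}$ be the threshold that Lemma 3 gives for $t$ and $h$.

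- If $y\ge m_t$, then $n(y)\le K-K_t/2\le K-s$, so $d_s(y)=0$.
- If $y<\theta^{(h)}$, the corresponding guard gives $\#_y(O_s)\ge2^h\ge s$, so $d_s(y)=0$.

The expected integral is therefore at most

$$
\sum_{h=0}^{j-9}2^h\,\mathbb E(m_t-\theta^{(h)})_+\le20A_t\sum_{h=0}^{j-9}2^{(j+h)/2}\le\frac{20\cdot2^{-9/2}}{1-2^{-1/2}}\,2^jA_t\le4\cdot2^jA_t\le K_tA_t.
$$

Together with (5), this yields

$$
V(S_K)\ge F_K+3K_t(P_t-A_t)=F_K-\varepsilon F_{K_t}\ge(1-\varepsilon)\mathrm{OPT}_K.
$$

**Load.** Since $S_s\subseteq O_s$, it suffices to add the loads of the offers. The random permutation contributes $s$. The guards contribute at most

$$
\sum_{h:\,2^h<2s}40\cdot2^h|J_h|=O(s\sqrt\lambda).
$$

The $K_t$ grow by a factor of at least $1+\delta$. Hence $\sum_{K_t\le z}K_t\le2z/\delta$, and an interval $[z,Rz]$ contains at most $1+(2\ln R)/\delta$ of them. The shuffled base entries of $E_t$ contribute at most $5\min\{s,K_t\}$. Summed over $K_t\le2^{12}s$, this is $O(s/\delta)$.

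Appended entries are offered only by blocks with $K_t<s$. For $K_t<s/\lambda$, compare the minimizing choice with $t'=t+1$. Since $P_{t+1}\le v_t\le3A_t/\varepsilon$, the load is $O(\lambda K_t)$. These blocks contribute $O(s/\delta)$ in total.

There remain $O((\ln\lambda)/\delta)$ blocks with $s/\lambda\le K_t\le s$. Let $T$ be the last block with $K_T\le s$, so that $K_{T+1}\le2s$. Define

$$
R_t=\eta_T+\min_{t\le u\le T+1}P_u\qquad(t\le T+1).
$$

This sequence is nondecreasing, and $R_t\le A_t$ for $t\le T$. Some $t'\in(t,T+1]$ has $P_{t'}\le R_{t+1}$. For this $t'$,

$$
D_t(t')\le(1+\delta)\,s\ln(R_{t+1}/R_t)+12s.
$$

The logarithms telescope, and their sum is at most $\ln(R_{T+1}/\eta_T)\le\ln(1+3/\varepsilon)\le\lambda$. Altogether,

$$
\frac{\ell(S_s)}{s}\le(1+\delta)\lambda+O\Big(\frac{\ln\lambda}{\delta}+\sqrt\lambda\Big)=\lambda+O\big(\sqrt{\lambda\ln\lambda}\big).
$$

This proves (a).

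**The bound $K_{\max}$ in (c).** For each $K\le K_{\max}$, shuffle a selection attaining $\mathrm{OPT}_K$. For $s\le K_{\max}$, let $O_s$ be the union over $K$ of the first $\min\{s,K\}$ entries. For larger $s$, put $O_s=[M]$. Each list contributes load at most $s$, and Lemma 1 gives $V(S_K)\ge\mathrm{OPT}_K$. So overload $K_{\max}$ suffices even for $\varepsilon=0$. ∎

### B.3 Proof of Theorem 4.1: Lower Bounds

**Instance.** Fix integers $k\ge n\ge1$ with $k+n\le K_{\max}$, and fix $\tau>0$. Put $w_r=e^{-(n-r)\tau}$ for $r\in[n]$. Take $M\ge\max\{4nk,K_{\max}\}$, put $m=k/M$, and distinguish one expert $\star$.

Class $r$ has mass $m$. A token in this class has affinity $w_r$ for $\star$ and for a uniformly random set of $k+r-1$ other experts. Its other affinities are zero. The remaining tokens have all affinities zero.

At budget $k+r$, let $Z_r=\sum_l w_l\min\{k+r,\,k+l-1\}$. Then $mZ_r$ is the largest value obtainable without $\star$, and

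$$
\mathrm{OPT}_{k+r}\ge m(Z_r+w_r). \tag{8}
$$

To see this, give $\star$ to class $r$ and to a mass $r/M$ of zero-affinity tokens. Fill all other places with the best available experts other than $\star$, breaking ties uniformly. Expert $\star$ has load $k+r$, and symmetry gives every other expert the same load.

To obtain softmax probabilities, add $(3k-\sum_i a(x,i))/M$ to each affinity of token $x$ and divide by $3k$. The results are positive and sum to one. Before division, this changes the value of every selection of $k+r$ experts by the same amount, which is at most $6km$. The new optimum is then at most $2knm+6km\le8knm$. So an $\varepsilon$-faithful ranking for the softmax instance satisfies, in the original affinities,

$$
V(S_{k+r})\ge\mathrm{OPT}_{k+r}-m\varepsilon',\qquad \varepsilon'=8kn\varepsilon. \tag{9}
$$

**Accumulated load.** Let $mX_r$ be the probability that the token lies in classes $1,\dots,r$ and $\star\in S_{k+r}$. Put $X_0=0$. These events increase with $r$, and tokens added at step $r$ have affinity at most $w_r$ for $\star$. Classes above $r$ gain nothing from $\star$ at budget $k+r$. Hence

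$$
V(S_{k+r})\le m(Z_r+\Gamma_r),\qquad\Gamma_r=\sum_{l\le r}w_l(X_l-X_{l-1}).
$$

By (8) and (9), $\Gamma_r\ge w_r-\varepsilon'$. Summation by parts gives

$$
X_n=\frac{\Gamma_n}{w_n}+\sum_{r<n}\Gamma_r\Big(\frac1{w_r}-\frac1{w_{r+1}}\Big)\ge1+(n-1)(1-e^{-\tau})-\frac{\varepsilon'}{w_1}.
$$

The load of $\star$ at budget $k+n$ is at least $kX_n$. Consequently,

$$
8kn\varepsilon\,e^{(n-1)\tau}\le1\quad\Longrightarrow\quad\rho(\pi)\ge\frac{k}{k+n}\,(n-1)(1-e^{-\tau}). \tag{10}
$$

**Parameters.** Since $\rho(\pi)\ge1$, we may assume that $\lambda$ is large in (b), and that $\min\{K_{\max},\lambda\}$ is large in (c).

For (b), take $n=\lceil\lambda^2\rceil+1$, $k=\lceil\lambda\rceil n$, $K_{\max}=k+n$, and

$$
(n-1)\tau=\ln\frac1{8kn\varepsilon}=\lambda-O(\ln\lambda).
$$

Then $\tau\le1/\lambda$ and $k/(k+n)\ge1-1/\lambda$. Thus (10) gives $\rho(\pi)\ge\lambda-O(\ln\lambda)$.

For (c), take $\tau=1$ and $k=n=\lfloor\min\{K_{\max},\lambda\}/2\rfloor$. The hypothesis of (10) holds because $8\lambda^2e^{-\lambda/2}\le1$. Its conclusion is $\rho(\pi)=\Omega(n)$. ∎

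### B.4 Proof of Theorem 4.2

**Construction.** Suppose each of the first $k<M$ positions has a uniform marginal. Choose the conditional law of $\pi_{k+1}\notin S_k$ to maximize its expected affinity, subject to a uniform marginal. This is feasible: a uniform unused expert equals $i$ with probability $(1-k/M)/(M-k)=1/M$.

Fix $K>k$ and draw a selection $S^*$ attaining $\mathrm{OPT}_K$, independently given the token. Put

$$
D=V(S^*\setminus S_k)\ge\mathrm{OPT}_K-V(S_k).
$$

A uniform unused expert gains at least $D/(M-k)$.

For $k\le M/2$ there is a second feasible choice. With probability $1-k/(M-k)$, propose a uniform member of $S^*$, and accept it if it is unused. Each expert then falls short of probability $1/M$ by some deficit in $[0,1/M]$. Every state $(x,S_k)$ has at least a fraction $k/(M-k)$ of its mass unserved.

Hall's condition lets us assign this unserved mass to the deficits without repeating an expert. Indeed, a set $I$ of more than $k$ experts is reachable from every state, and the total masses agree. If $1\le|I|\le k$, its deficit is at most $k/M$. The states omitting one fixed member of $I$ already have unserved mass at least

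$$
\frac{k}{M-k}\Big(1-\frac kM\Big)=\frac kM.
$$

This second choice gains at least $\frac{M-2k}{K(M-k)}D$. With $z=\max\{M-2k,K\}$, the optimal gain is therefore at least

$$
\frac{zD}{K(M-k)}\ge\frac{zD}{K(z+k)}\ge\frac{D}{K+k}.
$$

It follows that

$$
\mathrm{OPT}_K-V(S_K)\le\mathrm{OPT}_K\prod_{k=0}^{K-1}\Big(1-\frac1{K+k}\Big)=\frac{K-1}{2K-1}\,\mathrm{OPT}_K.
$$

For $K\le M/2$, each gain is also at least $(1-2K/M)D/K$. The remaining gap is then at most $e^{2K/M-1}\mathrm{OPT}_K$.

**The $8/9$ bound.** Take four *common* experts and six *private* ones. Tokens of total mass $3/5$ have affinity $1/2$ for every common expert and affinity $1$ for one uniformly random private expert. All other affinities are zero. Balanced selections give $\mathrm{OPT}_1=3/5$ and $\mathrm{OPT}_3=6/5$.

With overload $1$, each of the first three positions gives mass $2/5$ to the common experts. Let $z$ be the mass of tokens whose first expert has affinity $1$. Then

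$$
V(S_1)\le z+\tfrac12\big(\tfrac35-z\big),\qquad V(S_3)\le\tfrac35+\tfrac12\big(\tfrac35-z+\tfrac45\big).
$$

Their sum is at most $\frac85=\frac89(\mathrm{OPT}_1+\mathrm{OPT}_3)$. ∎

### B.5 Proof of Theorem 3.1

**Upper bound.** Put $b_s=1/\kappa_j$ for $\kappa_{j-1}<s\le\kappa_j$, and $b_s=0$ for $s>\kappa_n$. Then $\sum_s b_s=H$. Maximize $\mathbb E\sum_s b_sz_{\pi_s}(x)$ over rankings, subject to $\mathbb E\,b_{\pi^{-1}(i)}=H/M$ for every $i$. The uniform ranking is feasible.

By linear programming duality, there is a $\phi$ such that an optimal ranking uses only permutations maximizing $\sum_s b_s(z_{\pi_s}(x)+\phi_{\pi_s})$. Such permutations are sorted by $z+\phi$, except within intervals where $b$ is constant. Sorting these intervals preserves the constraints. Finally,

$$
\Pr(i\in S_{\kappa_j})/\kappa_j\le\mathbb E\,b_{\pi^{-1}(i)}=H/M.
$$

**Lower bound.** Choose $M\ge\kappa_nH$ so that the experts split into groups of integer sizes $M(\kappa_j-\kappa_{j-1})/(\kappa_jH)$. Each token marks $\kappa_j-\kappa_{j-1}$ uniformly random experts in group $j$ and gives them logit $n+1-j$. All other logits are zero.

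Consider an expert with the largest bias, and let $j$ be its group. When it is marked, only the other $\kappa_j-1$ marked experts in groups $1,\dots,j$ can tie or beat it. It therefore belongs to $S_{\kappa_j}$ with probability at least $\kappa_jH/M$. ∎

### B.6 Proof of Theorem 3.2

**Instance.** For large $n$, put $\beta=1/\lfloor n/(128\ln n)\rfloor$ and $b=64n^2$. Let $M$ be a sufficiently large multiple of $n^2\beta^{-n}$. Choose sets $T_1,\dots,T_n\subseteq[M]$ of density $\beta$ that are independent under the uniform measure.

A token consists of a uniform $u\in[n]$ and independent marks. Each expert in $T_j$ is marked at level $j$ with probability $b^j/(\beta M)$. An expert has logit $u-j$ if $j$ is the least level at which it is marked. It has logit $-n$ if it is never marked.

**Choosing a budget.** Fix the functions $\psi_i$. For each integer $z$ with $|z|<n$, let $Z_z$ contain $M/n^2$ experts with the largest values $\psi_i(z)$. Let $\tau_z$ be the least of these values. Call $(z,j)$ *bad* if $T_j$ has density below $\beta/2$ in $Z_z$.

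The uniform law on $Z_z$ has relative entropy $2\ln n$ with respect to the uniform law on $[M]$. Since the $T_j$ are independent under the latter, this bounds the sum of the relative entropies of their indicators. Each bad $j$ contributes at least $\beta/8$. So each $z$ has at most $16(\ln n)/\beta\le n/8$ bad levels, and there are at most $n^2/4$ bad pairs in total.

Hence, for some $j$, the pair $(u-j,j)$ is bad for at most a quarter of the values of $u$. Fix this $j$ and put $K=16b^{j-1}$.

**Counting the load.** Write $z=u-j$ and suppose $(z,j)$ is not bad. The number of level-$j$ marks in $Z_z$ is binomial with mean at least $2K$. By Chebyshev's inequality, it is at least $K$ with probability at least $1/2$. On this event, every selected expert has calibrated score at least $\tau_z$, and there are three cases.

- Its logit is below $z$. Strict monotonicity gives $\psi_i(z)>\tau_z$, so it lies in $Z_z$.
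- Its logit equals $z$. Then it lies in $T_j$.
- Its logit exceeds $z$. Then it is marked at a level below $j$, and the expected number of such experts is at most $2b^{j-1}=K/8$.

The fixed set $T_j\cup\bigcup_zZ_z$ therefore receives at least $\frac34\cdot\frac12K-\frac18K=K/4$ selections per token on average. Its density is at most $\beta+2/n$. The overload is thus at least

$$
\frac1{4(\beta+2/n)}=\Omega\Big(\frac n{\ln n}\Big).
$$

Since $K\le(64n^2)^n$, we can take $n=\Theta(\ln K_{\max}/\ln\ln K_{\max})$. ∎

## C Discussion and Limitations

The results concern one layer with fixed affinities. They measure relevance by total affinity and do not bound the training loss. Loads are expectations over tokens and router randomness. An optimal ranking need not be the Top-$K$ order of a linear score.

The constants in the error term of Theorem 4.1(a) are large, so the linear program in Section 5.2 is the appropriate tool at small capacity factors. Three questions remain open: the correct second-order term, the best constant under exact balance, and whether exact balance admits a constant guarantee when client distributions differ.
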